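# A Universal Row Selection Algorithm for CUR Decomposition: Stronger Guarantee and Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUR decomposition is usually built in two stages: first the columns, then rows that suit those columns. We ask how many rows are needed if they are fixed once and must suit every later choice of columns. We give a deterministic algorithm that, for any matrix $A$ and any integers $r>\rho\ge1$, selects $r$ rows $R$ such that $\|A-CC^\dagger AR^\dagger R\|_F^2\le\frac{r}{r-\rho}\|A-CC^\dagger A\|_F^2$ for all $C$ of rank at most $\rho$. Thus $\lceil\rho/\epsilon+\rho\rceil$ rows give the factor $1+\epsilon$. This is one row more than the bound of Guruswami and Sinop, which concerns only the best rank-$\rho$ approximation. The guarantee extends from the projections $CC^\dagger$ to all matrices of squared Frobenius norm at most $\rho$. In this form, for $\epsilon\le1$, our number of rows is optimal up to rounding.

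## 1. Introduction

A data matrix is seldom summarized only once. An analyst may try several sets of features, several clusterings of the samples, or several regularized fits, choosing each after seeing the earlier results. Such summaries are easier to interpret and compare if they are all expressed through the same small set of actual samples.

The CUR decomposition expresses a matrix $A$ through actual columns $C$ and actual rows $R$ (Drineas et al., 2008; Boutsidis and Woodruff, 2014). Wang, Zhang and Li (2012) isolated its second stage as a problem of its own: given $C$, find rows that keep the ratio

$$
\frac{\|A-CC^\dagger AR^\dagger R\|_F^2}{\|A-CC^\dagger A\|_F^2} \tag{1}
$$

close to one. Their solution has a curious feature. The distribution from which the rows are drawn depends on $C$ only through the sample size. This suggests a question: *can one fixed set of rows solve the second stage for every $C$ of rank $\rho$, and how many extra rows does that cost?*

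Their analysis does not answer this. It bounds an expectation for each fixed $C$, and the sampled rows can fail when $C$ is chosen afterwards (Proposition 10). Results on projection-cost preserving sketches do give simultaneous guarantees (Cohen et al., 2015; Musco and Musco, 2017). For actual rows, however, they lose a logarithmic factor or an unspecified constant factor, so they do not reveal the price of simultaneity.

In this paper we show that the price, relative to the classical bound of Guruswami and Sinop (2012), is at most one row. Theorem 7 selects $\lceil\rho/\epsilon+\rho\rceil$ rows such that

$$
\|XA-XAR^\dagger R\|_F^2\le\epsilon\,\|A-XA\|_F^2\qquad\text{for all square }X\text{ with }\|X\|_F^2\le\rho. \tag{2}
$$

Taking $X=CC^\dagger$ bounds (1) by $1+\epsilon$. Theorem 9 shows that, for $\rho\ge1$ and $\epsilon\le1$, property (2) can require $\lfloor\rho/\epsilon+\rho\rfloor$ rows.

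Section 2 fixes notation and Section 3 reviews earlier row selection results. Section 4 defines universal rows and collects the tools. Section 5 presents the algorithm and its bounds, and Section 6 gives lower bounds. Appendix A describes the main subroutine, and Appendix B contains the proofs.

## 2. Notations

We write $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $M^\dagger$ for the Moore–Penrose inverse. Throughout, $A\in\mathbb R^{m\times n}$ has rank $d$ and compact SVD $A=U_A\Sigma V_A^T$, where $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_d)$. A best rank-$k$ approximation of $A$ is denoted by $A_k$. The rows of $U_A$ are $u_1^T,\dots,u_m^T$, so that $\sum_iu_iu_i^T=I_d$.

If the columns of $Q$ form an orthonormal basis of a subspace $\mathcal L$, then $M_{\mathcal L}=Q^TMQ$ is the *compression* of $M$ to $\mathcal L$. None of our conclusions depends on the choice of basis.

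For a vector $g$, let $e_s(g)$ be its $s$-th elementary symmetric polynomial, with $e_0=1$ and with $e_s=0$ for $s$ out of range. The vectors $g_{-j}$ and $g_{-jl}$ are obtained by deleting the indicated entries. The $\tau$-th derivative of a polynomial $p$ is $p^{(\tau)}$.

## 3. Previous Work in Row Selection

Section 3.1 covers guarantees for one column space, and Section 3.2 covers guarantees for all column spaces at once.

### 3.1 Rows for One Column Space

The second stage of Wang, Zhang and Li (2012) rests on the following result.

**Proposition 1 (Adaptive Sampling).** *Suppose $\operatorname{rank}(C)=\operatorname{rank}(CC^\dagger A)=\rho$. Let $R_1$ consist of rows of $A$, and put $E=A-AR_1^\dagger R_1$. Form $R$ by appending $r_2$ independent rows of $A$, drawn with probabilities proportional to the squared row norms of $E$. Then*

$$
\mathbb E\|A-CC^\dagger AR^\dagger R\|_F^2\le\|A-CC^\dagger A\|_F^2+\frac{\rho}{r_2}\|E\|_F^2 .
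$$

With a suitable $R_1$ and a target rank $k\le\rho$, they reduce the last term to $\epsilon\|A-A_k\|_F^2$ in expectation, using $2\rho\epsilon^{-1}(1+o(1))$ rows.

For ordinary row selection, Guruswami and Sinop (2012) proved the upper bound below, and Boutsidis et al. (2011) proved the lower bound.

**Proposition 2 (Ordinary Row Selection).** *Let $r\ge\rho$ be positive integers. Every $A$ has a set $R$ of at most $r$ rows with*

$$
\|A-AR^\dagger R\|_F^2\le\frac{r+1}{r+1-\rho}\|A-A_\rho\|_F^2 .
$$

*No factor smaller than $1+\rho/r$ is valid for all $A$.*

The upper bound reaches $1+\epsilon$ at $r=\lceil\rho/\epsilon+\rho\rceil-1$.

### 3.2 Rows for All Column Spaces

Put $\tilde A=AR^\dagger R$ and $P=CC^\dagger$. The numerator of (1) equals $\|\tilde A-P\tilde A\|_F^2+\|A-\tilde A\|_F^2$. Hence a bound on (1) for all $C$ makes $\tilde A$ a *projection-cost preserving sketch with one-sided error*, in the sense of Cohen et al. (2015). Those authors obtain such sketches by projecting onto $\lceil\rho/\epsilon\rceil$ singular vectors, or onto $O(\rho/\epsilon)$ random combinations of rows.

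For actual rows, Musco and Musco (2017) use ridge leverage scores to achieve

$$
\|A-\tilde A\|_2^2\le\frac\epsilon\rho\|A-A_\rho\|_F^2 ,
$$

which bounds (1) by $1+\epsilon$ for all $C$ of rank $\rho$. For $\epsilon\le1$ and failure probability $\delta$, they sample $O(\frac\rho\epsilon\log\frac{\rho}{\epsilon\delta})$ rows. Substituting the deterministic sparsifier of Cohen et al. (2016) into their argument gives $O(\rho/\epsilon)$ rows. This is the best earlier simultaneous bound we know. Our contributions are the explicit count $\lceil\rho/\epsilon+\rho\rceil$, the stronger property (2), and a matching lower bound for that property.

## 4. Theoretical Backgrounds

Section 4.1 relates property (2) to the CUR problem. Section 4.2 states the facts about polynomials that we use.

### 4.1 Connections between Universal Rows and CUR Decomposition

**Definition 3 (Universal Rows).** *Let $\rho,\epsilon>0$ be real. A set $R$ of rows of $A$ is $(\rho,\epsilon)$-universal if it satisfies (2).*

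Adding rows preserves universality. For $P=CC^\dagger$ we have $\|P\|_F^2=\operatorname{rank}(C)$ and

$$
\|A-PAR^\dagger R\|_F^2=\|A-PA\|_F^2+\|PA-PAR^\dagger R\|_F^2 . \tag{3}
$$

So universal rows solve the second stage for every $C$ of rank at most $\rho$.

Other choices of $X$ are also useful. Suppose $X$ replaces each row by the centroid of its cluster. Then (2) says that, for every partition into at most $\rho$ clusters, moving the centroids into the row space of $R$ raises the clustering cost by a factor of at most $1+\epsilon$. The definition also covers maps that are not projections, such as ridge fits $C(C^TC+\lambda I)^{-1}C^T$ and averages of many projections. These may have large rank and small Frobenius norm.

### 4.2 Real-Rooted Polynomials

We use the method of interlacing families of Marcus, Spielman and Srivastava (see Marcus et al., 2017). Ravichandran (2016) applied it to principal submatrices through derivatives of the characteristic polynomial. Cai et al. (2023) applied it to column selection in the spectral norm, and related the residual to a submatrix of the inverse Gram matrix. We borrow both ideas.

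Let $p$ and $\tilde p$ be real-rooted, with roots $\xi_1\ge\dots\ge\xi_\ell$ and $\eta_1\ge\dots\ge\eta_{\ell-1}$. We say that $\tilde p$ *interlaces* $p$ if $\xi_1\ge\eta_1\ge\xi_2\ge\dots\ge\eta_{\ell-1}\ge\xi_\ell$. The next lemma is the Hermite–Kakeya–Obreschkoff theorem (Rahman and Schmeisser, 2002, Section 6.3) combined with Rolle's theorem.

**Lemma 4 (Interlacing).** *Let $p$ and $\tilde p$ be real polynomials of degrees $\ell$ and $\ell-1$. If $p+\alpha\tilde p$ is real-rooted for every real $\alpha$, then $\tilde p^{(\tau)}$ interlaces $p^{(\tau)}$ for $0\le\tau<\ell$.*

We also need a standard form of the barrier argument (Batson et al., 2012; Marcus et al., 2017). Its short proof is repeated in Appendix B.1.

**Lemma 5 (Barrier Shift).** *Let $p$ be real-rooted of degree greater than $\ell\ge1$, with all roots less than $1$. If $p'(1)/p(1)\le\kappa\le\ell$, then all roots of $p^{(\ell-1)}$ are negative and $p^{(\ell+1)}(0)/p^{(\ell)}(0)\le\kappa$.*

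## 5. Main Results

Our procedure is Algorithm 1, and its analysis consists of three theorems. Theorem 6 concerns compressions of a possibly indefinite diagonal matrix. It implies Theorem 7, our main result, which in turn gives the CUR bounds of Theorem 8. Running times refer to exact real arithmetic, with eigendecompositions and the scalar equation in Step 3 treated as primitives.

> **Algorithm 1: The Universal Row Selection Algorithm.**
>
> 1. **Input:** $A\in\mathbb R^{m\times n}$, a real $\rho>0$, and an integer $r>\rho$. Set $\epsilon=\rho/(r-\rho)$.
> 2. Compute the compact SVD of $A$. If $d\le r$, return $d$ linearly independent rows.
> 3. Find $t>0$ such that $\sum_{j=1}^dq_j=r$, where
> $$b_j=\frac{\epsilon\sigma_j^2}{t+\epsilon\sigma_j^2},\qquad q_j=\frac{(1+\epsilon)b_j}{\epsilon+b_j^2}.$$
> 4. Run Algorithm 2 (Appendix A) on the vectors $u_i$, the numbers $q_j$, and the weights $w_j=b_j^2$, obtaining $r$ indices.
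> 5. **Return** the rows of $A$ with these indices.

### 5.1 Weighted Compression

Property (2) is a quadratic inequality in $X$ under one quadratic constraint. We introduce a multiplier $t$ for the constraint and complete the square. Two requirements remain: a certain compression must be positive definite, and a weighted trace of its inverse must be small. The following theorem meets both.

**Theorem 6 (The Weighted Compression Algorithm).** *Let $u_1,\dots,u_m\in\mathbb R^d$ satisfy $\sum_iu_iu_i^T=I_d$, and let $1\le r<d$ be an integer. Let $q_j,w_j>0$ for $1\le j\le d$. Suppose that $\sum_jq_j\le r$ and*

$$
w_j\le w_l\quad\text{whenever}\quad q_j<\min\{q_l,1\}. \tag{4}
$$

*Put $G=\operatorname{Diag}(q_j^{-1}-1)$, $W=\operatorname{Diag}(w_j)$ and $\phi=\sum_jw_jq_j$. In $O(rmd^2)$ time, Algorithm 2 selects $r$ linearly independent vectors $u_i$ whose orthogonal complement $\mathcal L$ satisfies*

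$$
G_{\mathcal L}\succ0\qquad\text{and}\qquad\operatorname{tr}\big(G_{\mathcal L}^{-1}W_{\mathcal L}\big)\le\phi .
$$

For $W=I_d$ this is the familiar barrier estimate of restricted invertibility. The new point is that weights obeying (4) cost nothing.

### 5.2 The Universal Row Selection Algorithm

**Theorem 7 (The Universal Row Selection Algorithm).** *Given $A\in\mathbb R^{m\times n}$, a real $\rho>0$ and an integer $r>\rho$, Algorithm 1 deterministically selects a set $R$ of at most $r$ rows such that*

$$
\|XA-XAR^\dagger R\|_F^2\le\frac{\rho}{r-\rho}\,\|A-XA\|_F^2
$$

*for every $X\in\mathbb R^{m\times m}$ with $\|X\|_F^2\le\rho$. It takes $O(rmd^2)$ time after the SVD of $A$.*

The algorithm uses $A$ only through $AA^T$. It therefore also selects landmarks for the Nyström approximation of a kernel matrix.

### 5.3 The Universal CUR Decomposition

**Theorem 8 (The Universal CUR Decomposition).** *Let $A\in\mathbb R^{m\times n}$, and let $c,r,r_2$ be integers greater than the integer $\rho\ge1$.*

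*(a) The rows $R$ of Theorem 7 satisfy, for every $M\in\mathbb R^{m\times n}$ of rank at most $\rho$,*

$$
\|A-MR^\dagger R\|_F^2\le\frac r{r-\rho}\|A-M\|_F^2 .
$$

*In particular, the ratio (1) is at most $r/(r-\rho)$ for every $C$ of rank at most $\rho$.*

*(b) Let $C$ consist of the at most $c$ columns selected by Algorithm 1 applied to $A^T$. For every $M$ of rank at most $\rho$, the matrix $U=C^\dagger MR^\dagger$ satisfies*

$$
\|A-CUR\|_F^2\le\frac c{c-\rho}\cdot\frac r{r-\rho}\,\|A-M\|_F^2 .
$$

*(c) Any set $R_1$ of rows of $A$ can be extended deterministically by at most $r_2$ rows to a set $R$ such that, for every $C$ of rank at most $\rho$,*

$$
\|A-CC^\dagger AR^\dagger R\|_F^2\le\|A-CC^\dagger A\|_F^2+\frac\rho{r_2}\|A-AR_1^\dagger R_1\|_F^2 .
$$

In part (b), take $c=r=\lceil\rho/\epsilon+\rho\rceil$. One fixed pair $(C,R)$ then turns every rank-$\rho$ approximation $M$ into a CUR decomposition with $\|A-CUR\|_F\le(1+\epsilon)\|A-M\|_F$, and only $U$ changes with $M$. Part (c) has the same constant as Proposition 1, but it involves no expectation and holds for all $C$ at once.

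## 6. Optimality Analysis

We first show that Theorem 7 is sharp, and then that adaptive sampling does not achieve it.

### 6.1 The Number of Universal Rows

Let $r^*(\rho,\epsilon)$ be the least $r$ such that every real matrix has a $(\rho,\epsilon)$-universal set of at most $r$ rows.

**Theorem 9 (The Optimal Number of Rows).** *If $\rho\ge1$ and $0<\epsilon\le1$, then*

$$
\Big\lfloor\frac\rho\epsilon+\rho\Big\rfloor\le r^*(\rho,\epsilon)\le\Big\lceil\frac\rho\epsilon+\rho\Big\rceil .
$$

*For all $\rho,\epsilon>0$ such that $\rho/(1+\epsilon)$ is an integer, $r^*(\rho,\epsilon)=\lceil\rho/\epsilon+\rho\rceil$. The lower bounds hold even if (2) is required only for symmetric $X$ with $0\preceq X\preceq I$.*

Thus $r^*(\rho,\epsilon)=\rho/\epsilon+\rho$ whenever $\rho$ and $1/\epsilon$ are positive integers.

The matrices $X$ in this lower bound are not projections. If only projections are required, Proposition 2 with $C=A_\rho$ shows that $\rho/\epsilon$ rows are still necessary. For the ratio (1) alone, our count therefore has the optimal leading term as $\epsilon\to0$ and exceeds the optimum by at most $\rho$ rows.

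### 6.2 Comparison with Adaptive Sampling

**Proposition 10 (Adaptive Sampling Is Not Universal).** *Let $d\ge4$, and let the rows of $A$ be the standard basis vectors of $\mathbb R^d$, each repeated equally often. In Proposition 1, let $R_1$ have at most $d/2$ rows and let $r_2\le\frac d8\ln d$. With probability at least $1-2/\sqrt d$, there is a single column $C$ of $A$ for which the ratio (1) equals $1+\frac1{d-1}$.*

Take $\rho=1$ and $\epsilon=1/d$. Starting from $o(1/\epsilon)$ rows, one round of adaptive sampling needs $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ draws to become universal. Algorithm 1 needs at most $1/\epsilon+1$ rows on any matrix.

## 7. Discussions

We have shown that the second stage of CUR can be solved before the first. A fixed set of $\lceil\rho/\epsilon+\rho\rceil$ rows serves every column space of dimension $\rho$. It also serves every linear fit of squared Frobenius norm at most $\rho$, and for that task the count is sharp in the sense of Theorem 9.

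Three questions remain. First, can the factor $r/(r-\rho)$ be lowered to $(r+1)/(r+1-\rho)$ when only projections are considered? Second, can one set of $r$ rows satisfy Theorem 7 for all $\rho<r$ together? Our weights depend on $\rho$. Third, can the same count be reached without a full SVD? Algorithm 1 is slower than the sampling methods, and we have not studied its numerical stability.

## Appendix A. The Weighted Compression Algorithm

Algorithm 2 removes one dimension at a time. Like the deterministic volume sampling of Deshpande and Rademacher (2010), it scores the candidates by coefficients of characteristic polynomials.

> **Algorithm 2: The Weighted Compression Algorithm.**
>
> 1. **Input:** $u_i$, $q_j$, $w_j$ and $r$ as in Theorem 6. Form $G$, $W$ and $\phi$. Set $s=d-r$ and $\mathcal L=\mathbb R^d$.
> 2. **For** $\tau=r,r-1,\dots,1$:
>    - Find an orthonormal basis $Q$ of $\mathcal L$ with $Q^TGQ=\operatorname{Diag}(\gamma)$. Put $\Omega=Q^TWQ$ and $v_i=Q^Tu_i$.
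>    - Form the symmetric matrix $T$ with
>    $$T_{jj}=\phi\,e_s(\gamma_{-j})-\sum_{l\ne j}\Omega_{ll}\,e_{s-1}(\gamma_{-jl}),\qquad T_{jl}=\Omega_{jl}\,e_{s-1}(\gamma_{-jl})\quad(j\ne l).$$
>    - Select an index $i$ with $v_i\ne0$ and $v_i^TTv_i\ge0$. Replace $\mathcal L$ by $\mathcal L\cap u_i^\perp$.
> 3. **Return** the selected indices.

The entries of $T$ are obtained by dividing $\prod_j(x+\gamma_j)$ by one or two of its factors, at cost $O(d)$ per pair. One iteration therefore takes $O(d^3+md^2)=O(md^2)$ time.

Step 3 of Algorithm 1 can be carried out by bisection. If it stops with $\sum_jq_j=r'\le r$, the proof below gives the same inequality for all $X$ with $\|X\|_F^2\le\rho r'/r$.

## Appendix B. Proofs

### B.1 The Proof of Lemma 5

Let $p$ have degree at least two and roots $\xi_1\ge\xi_2\ge\cdots$. On $(\xi_1,\infty)$ the function

$$
\psi(x)=\frac{p(x)}{p'(x)}=\Big(\sum_i\frac1{x-\xi_i}\Big)^{-1}
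$$

is a multiple of a harmonic mean of positive affine functions. So it is positive, increasing and concave there.

Put $\delta=1/\kappa$. Suppose that $x>\xi_1$ and $\psi(x)\ge\delta$. Since $\psi(x)<x-\xi_1$, the point $y=x-\delta$ exceeds $\xi_1$. By concavity,

$$
\delta\le\psi(x)\le\psi(y)+\delta\psi'(y)=\psi(y)+\delta-\delta\psi(y)\frac{p''(y)}{p'(y)} .
$$

Hence $p''(y)/p'(y)\le\kappa$.

Apply this step to $p,p',\dots,p^{(\ell-1)}$ in turn, starting from $x=1$. The final point $1-\ell/\kappa\le0$ exceeds all roots of $p^{(\ell-1)}$, and $p^{(\ell+1)}/p^{(\ell)}\le\kappa$ at that point. This ratio decreases to the right of the roots, so the bound also holds at $0$. ∎

### B.2 The Proof of Theorem 6

For a symmetric matrix $H$ and a positive definite matrix $\Omega$ of the same order, define

$$
\begin{aligned}
h(x;H,\Omega)&=\phi\det(xI+H)-\frac{\partial}{\partial y}\det(xI+H+y\Omega)\Big|_{y=0}\\
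&=\det(xI+H)\Big(\phi-\operatorname{tr}\big[(xI+H)^{-1}\Omega\big]\Big).
\end{aligned} \tag{5}
$$

This polynomial has leading coefficient $\phi>0$, and it is real-rooted. To see the latter, work in a basis in which $H$ is diagonal and let $a_j=\sqrt{\Omega_{jj}/\phi}$. The matrix determinant lemma gives $h=\phi\det(xI+H-aa^T)$.

Write $h_{\mathcal L}(x)=h(x;G_{\mathcal L},W_{\mathcal L})$ and $s=d-r\ge1$. We show that Algorithm 2 maintains the following invariant, where $\tau$ is the number of selections still to be made:

$$
\dim\mathcal L=s+\tau,\quad\text{and}\quad h_{\mathcal L}^{(\tau)}\text{ has no positive root.} \tag{6}
$$

**Step 1: the invariant holds initially.** Put

$$
g_j=q_j^{-1}-1,\qquad f(x)=\prod_j(x+g_j),\qquad f_j(x)=\frac{f(x)}{x+g_j}.
$$

Then $h_{\mathbb R^d}=\phi f-\sum_jw_jf_j$.

All roots of $f$ are less than $1$, and $f'(1)/f(1)=\sum_jq_j\le r$. By Lemma 5, all roots of $f^{(r-1)}$ are negative. The polynomial $f+\alpha f_j$ is real-rooted for every real $\alpha$, so Lemma 4 shows that the roots of $f_j^{(r-1)}$ are negative too. Consequently the numbers

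$$
\nu_j=\frac{f_j^{(r)}(0)}{f^{(r)}(0)},\qquad z_j=\frac{r f_j^{(r-1)}(0)}{f_j^{(r)}(0)}=\frac{e_s(g_{-j})}{e_{s-1}(g_{-j})}
$$

have positive numerators and denominators. Since $\sum_jf_j=f'$, Lemma 5 with $\kappa=\sum_jq_j$ also gives

$$
\sum_j\nu_j\le\sum_jq_j . \tag{7}
$$

We need a weighted version of (7). Differentiating $f=(x+g_j)f_j$ a total of $r$ times gives $\nu_j=1/(g_j+z_j)$, whereas $q_j=1/(g_j+1)$. Thus $\nu_j>q_j$ if and only if $z_j<1$. The numbers $z_j$ have two properties.

*(i) If $q_j\ge1$, then $z_j>1$.* In this case $0<f_j'(1)/f_j(1)=\sum_{l\ne j}q_l\le r-1$, so $r\ge2$. Lemma 5, applied to $f_j$ with $\ell=\kappa=r-1$, gives $z_j\ge r/(r-1)$.

*(ii) If $q_j\ge q_l$, then $z_j\ge z_l$.* For $j\ne l$, write $\bar e_k=e_k(g_{-jl})$. Expanding $e_k(g_{-j})=\bar e_k+g_l\bar e_{k-1}$, and likewise $e_k(g_{-l})$, we obtain

$$
e_s(g_{-j})\,e_{s-1}(g_{-l})-e_s(g_{-l})\,e_{s-1}(g_{-j})=(g_l-g_j)\big(\bar e_{s-1}^{\,2}-\bar e_s\bar e_{s-2}\big).
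$$

The first factor on the right is nonnegative because $q_j\ge q_l$. The second is nonnegative by Newton's inequality, which holds for all real vectors. This proves (ii).

Let $J=\{j:\nu_j>q_j\}$. If $j\in J$ and $l\notin J$, then $z_j<1\le z_l$. Properties (i) and (ii) force $q_j<\min\{q_l,1\}$, so $w_j\le w_l$ by (4). Let $\theta=\max_{j\in J}w_j$, with $\theta=0$ if $J$ is empty. Then $(w_j-\theta)(\nu_j-q_j)\le0$ for every $j$. Summing and using (7),

$$
\sum_jw_j\nu_j-\phi=\sum_jw_j(\nu_j-q_j)\le\theta\sum_j(\nu_j-q_j)\le0 . \tag{8}
$$

By Lemma 4, the roots $\eta_1,\dots,\eta_{s-1}$ of $f_j^{(r)}$ and the roots $\xi_1,\dots,\xi_s$ of $f^{(r)}$ satisfy $\eta_k\le\xi_k<0$. So on $[0,\infty)$ the ratio $f_j^{(r)}/f^{(r)}$ is positive, and its logarithmic derivative is

$$
\sum_{k<s}\frac1{x-\eta_k}-\sum_{k\le s}\frac1{x-\xi_k}<0 .
$$

For $x>0$ it follows from (8) that

$$
\frac{h_{\mathbb R^d}^{(r)}(x)}{f^{(r)}(x)}>\phi-\sum_jw_j\nu_j\ge0 .
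$$

This proves (6) for $\tau=r$.

**Step 2: each iteration preserves the invariant.** Assume (6) with $\tau\ge1$, and use the notation of Algorithm 2. We have $\sum_iv_iv_i^T=I$. For $v_i\ne0$, put $\mathcal L_i=\mathcal L\cap u_i^\perp$, which has dimension $s+\tau-1$.

Every square matrix $K$ and nonzero vector $v$ satisfy

$$
\det(K+\alpha vv^T)=\det K+\alpha\,v^T\operatorname{adj}(K)v,\qquad v^T\operatorname{adj}(K)v=\|v\|_2^2\det(K_{v^\perp}).
$$

Take $K=xI+G_{\mathcal L}+yW_{\mathcal L}$, for which $\operatorname{tr}\operatorname{adj}(K)=\partial_x\det K$. Applying $\phi-\partial_y$ at $y=0$ gives

$$
h(x;G_{\mathcal L}+\alpha v_iv_i^T,W_{\mathcal L})=h_{\mathcal L}(x)+\alpha\|v_i\|_2^2\,h_{\mathcal L_i}(x), \tag{9}
$$

$$
\sum_{i:\,v_i\ne0}\|v_i\|_2^2\,h_{\mathcal L_i}=h_{\mathcal L}' . \tag{10}
$$

Let $p=h_{\mathcal L}^{(\tau-1)}$ and $p_i=h_{\mathcal L_i}^{(\tau-1)}$. They have degrees $s+1$ and $s$ and positive leading coefficients. The left side of (9) is real-rooted for every real $\alpha$, so $p_i$ interlaces $p$ by Lemma 4. By (10) and (6),

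$$
\sum_{i:\,v_i\ne0}\|v_i\|_2^2\,p_i(0)=p'(0)\ge0 .
$$

Hence some $i$ with $v_i\ne0$ has $p_i(0)\ge0$.

We claim that for any such $i$, the polynomial $p_i$ has no positive root. Let $\xi_1\ge\xi_2\ge\cdots$ be the roots of $p$, and $\eta_1\ge\eta_2\ge\cdots$ those of $p_i$. If $\xi_1\le0$, the claim follows from $\eta_1\le\xi_1$. If $\xi_1>0$, then $\xi_2<0$, since otherwise Rolle's theorem would give $p'$ a positive root. Thus $\eta_k<0$ for all $k\ge2$. Then $p_i(0)$ has the sign of $-\eta_1$, and so $\eta_1\le0$.

It remains to check that the algorithm tests the sign of $p_i(0)$. With $D=(xI+\operatorname{Diag}(\gamma))^{-1}$, we have

$$
(\phi-\partial_y)\operatorname{adj}(K)\big|_{y=0}=\prod_j(x+\gamma_j)\cdot\big[\phi D-\operatorname{tr}(D\Omega)D+D\Omega D\big].
$$

The coefficient of $x^{\tau-1}$ in this matrix is $T$. Therefore $v_i^TTv_i=\|v_i\|_2^2\,p_i(0)/(\tau-1)!$, as required.

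**Step 3: the invariant gives the result.** At termination $\dim\mathcal L=d-r$, so the selected vectors are linearly independent. Moreover, $h_{\mathcal L}>0$ on $(0,\infty)$.

Suppose the least eigenvalue of $G_{\mathcal L}$ were $-x_0\le0$. As $x$ decreases to $x_0$, the determinant in (5) stays positive, while the trace tends to $+\infty$ because $W_{\mathcal L}\succ0$. Then $h_{\mathcal L}(x)<0$ for some $x>0$, a contradiction. Hence $G_{\mathcal L}\succ0$, and the inequality $h_{\mathcal L}(0)\ge0$ is the stated trace bound. The running time was derived in Appendix A. ∎

### B.3 The Proof of Theorem 7

If $d\le r$, then $AR^\dagger R=A$ and there is nothing to prove. Assume $d>r$.

**Step 1: Theorem 6 applies.** The sum $\sum_jq_j$ is continuous in $t$. It tends to $d$ as $t\to0$ and to $0$ as $t\to\infty$, so a suitable $t$ exists.

We have $0<b_j<1$ and

$$
1-q_j=\frac{(1-b_j)(\epsilon-b_j)}{\epsilon+b_j^2}.
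$$

If $q_j<1$, then $b_j<\min\{\epsilon,1\}\le\sqrt\epsilon$. The function $b\mapsto b/(\epsilon+b^2)$ increases on $(0,\sqrt\epsilon\,]$, so $b_l\le b_j$ implies $q_l\le q_j$. Hence $q_j<\min\{q_l,1\}$ implies $b_j<b_l$, which gives (4).

Let $\mathcal L$ be the subspace provided by Theorem 6, with orthonormal basis $Q$. Put $\Lambda=\Sigma^2$, $B=\operatorname{Diag}(b_j)$ and $Y=tI+\epsilon\Lambda$. Then $W=B^2$ and

$$
YB=\epsilon\Lambda,\qquad\Lambda^{-1}-Y^{-1}=\frac{1+\epsilon}{t}\,G,\qquad\phi=(1+\epsilon)(\operatorname{tr}B-\rho). \tag{11}
$$

The first identity is the definition of $b_j$. The second follows from

$$
\frac t{\sigma_j^2}-\frac t{t+\epsilon\sigma_j^2}=\frac{\epsilon(1-b_j)}{b_j}-(1-b_j)=(1+\epsilon)(q_j^{-1}-1).
$$

For the third, sum $(\epsilon+b_j^2)q_j=(1+\epsilon)b_j$ over $j$ and use $\epsilon r=(1+\epsilon)\rho$.

**Step 2: a formula for the residual.** In the coordinates given by $V_A$, the selected rows are the vectors $\Sigma u_i$. Their orthogonal complement in $\mathbb R^d$ is $\Sigma^{-1}\mathcal L$. The orthogonal projection onto it is $\Sigma^{-1}N\Sigma^{-1}$, where

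$$
N=Q(Q^T\Lambda^{-1}Q)^{-1}Q^T .
$$

Therefore $A(I-R^\dagger R)A^T=U_ANU_A^T$.

Fix $X$, and put $F=U_A^TX^T$ and $Z=NF$. The columns of $Z$ lie in $\mathcal L$. Since $N\Lambda^{-1}N=N$,

$$
\|XA-XAR^\dagger R\|_F^2=\langle F,NF\rangle=2\langle Z,F\rangle-\langle Z,\Lambda^{-1}Z\rangle . \tag{12}
$$

**Step 3: completing the square.** Put $F_0=BU_A^T$ and $\Delta=F-F_0$. We have $\|A-XA\|_F^2=\langle U_A^T-F,\Lambda(U_A^T-F)\rangle$. Using $YB=\epsilon\Lambda$ and $\epsilon\sigma_j^2(1-b_j)=tb_j$, we obtain

$$
\epsilon\|A-XA\|_F^2+t\|F\|_F^2=\langle\Delta,Y\Delta\rangle+\operatorname{tr}(\epsilon\Lambda-BYB)=\langle\Delta,Y\Delta\rangle+t\operatorname{tr}B . \tag{13}
$$

Every $H\succ0$ satisfies $2\langle M_1,M_2\rangle\le\langle M_1,HM_1\rangle+\langle M_2,H^{-1}M_2\rangle$. With $H=Y$, this gives

$$
2\langle Z,\Delta\rangle\le\langle Z,Y^{-1}Z\rangle+\langle\Delta,Y\Delta\rangle . \tag{14}
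$$

Next take $H=\frac{1+\epsilon}tG_{\mathcal L}$, $M_1=Q^TZ$ and $M_2=Q^TF_0$. Because $Z=QQ^TZ$ and $F_0F_0^T=W$,

$$
\begin{aligned}
2\langle Z,F_0\rangle&\le\frac{1+\epsilon}t\langle Z,GZ\rangle+\frac t{1+\epsilon}\operatorname{tr}\big(G_{\mathcal L}^{-1}W_{\mathcal L}\big)\\
&\le\langle Z,(\Lambda^{-1}-Y^{-1})Z\rangle+t(\operatorname{tr}B-\rho).
\end{aligned} \tag{15}
$$

The last line uses Theorem 6 and (11).

Add (14) and (15), and substitute the sum into (12). All terms containing $Z$ cancel. With (13) we conclude that

$$
\|XA-XAR^\dagger R\|_F^2\le\langle\Delta,Y\Delta\rangle+t(\operatorname{tr}B-\rho)=\epsilon\|A-XA\|_F^2+t\big(\|F\|_F^2-\rho\big).
$$

The last term is nonpositive, since $\|F\|_F^2\le\|X\|_F^2\le\rho$. ∎

### B.4 The Proof of Theorem 8

(a) Let $P=MM^\dagger$, $\Pi=R^\dagger R$ and $\epsilon=\rho/(r-\rho)$. Since $(I-P)M=0$, two applications of the Pythagorean theorem give

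$$
\|A-M\Pi\|_F^2=\|(A-M)\Pi\|_F^2+\|(I-P)(A-M)(I-\Pi)\|_F^2+\|PA(I-\Pi)\|_F^2 .
$$

The first two terms sum to at most $\|A-M\|_F^2$. By Theorem 7, the third is at most $\epsilon\|A-PA\|_F^2\le\epsilon\|A-M\|_F^2$. For the ratio (1), take $M=CC^\dagger A$.

(b) Apply (a) to $A^T$ and $(M\Pi)^T$, which has rank at most $\rho$. This gives

$$
\|A-CC^\dagger M\Pi\|_F^2\le\frac c{c-\rho}\|A-M\Pi\|_F^2 .
$$

Then apply (a) to $A$ and $M$.

(c) Run Algorithm 1 on $E=A-AR_1^\dagger R_1$ with parameters $\rho$ and $r_2$, and let $E_S$ be the selected rows. Form $R$ by appending to $R_1$ the rows of $A$ with the same indices. The row space of $R$ is the orthogonal sum of those of $R_1$ and $E_S$, so $A(I-R^\dagger R)=E(I-E_S^\dagger E_S)$.

Let $P=CC^\dagger$ and $x=\|PA(I-R^\dagger R)\|_F^2$. Then $x\le\|PE\|_F^2$, and Theorem 7 gives

$$
(r_2-\rho)x\le\rho\big(\|E\|_F^2-\|PE\|_F^2\big)\le\rho\|E\|_F^2-\rho x .
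$$

Thus $x\le\rho\|E\|_F^2/r_2$, and (3) completes the proof. ∎

### B.5 The Proof of Theorem 9

Put $r_0=\rho(1+\epsilon)/\epsilon$. Theorem 7 with $r=\lceil r_0\rceil$ gives the upper bound for all $\rho,\epsilon>0$.

For the lower bound, put $\mu=\rho/(1+\epsilon)$ and $\ell=\lceil\mu\rceil$. Suppose that $r\le r_0$ and that $A=I_{r+\ell}$ has a universal set $R$ of $r$ rows. By symmetry we may take these to be the first $r$ rows. Define

$$
X=\begin{pmatrix}\frac{\epsilon}{1+\epsilon}I_r&0\\0&\sqrt{\mu/\ell}\;I_\ell\end{pmatrix}.
$$

Then $0\preceq X\preceq I$ and $\|X\|_F^2\le r_0\epsilon^2/(1+\epsilon)^2+\mu=\rho$. Moreover,

$$
\|XA-XAR^\dagger R\|_F^2=\mu=\frac{\epsilon r_0}{(1+\epsilon)^2},\qquad\|A-XA\|_F^2=\frac r{(1+\epsilon)^2}+\big(\sqrt\ell-\sqrt\mu\big)^2 .
$$

So (2) implies

$$
r\ge r_0-(1+\epsilon)^2\big(\sqrt\ell-\sqrt\mu\big)^2 . \tag{16}
$$

If $\mu$ is an integer, this reads $r\ge r_0$, and hence $r^*(\rho,\epsilon)=\lceil r_0\rceil$.

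Now let $\rho\ge1$ and $\epsilon\le1$, so that $\mu\ge1/2$. If $\ell=1$, then $\sqrt\ell-\sqrt\mu\le1-1/\sqrt2$. If $\ell\ge2$, then $\sqrt\ell-\sqrt\mu<\sqrt\ell-\sqrt{\ell-1}\le\sqrt2-1$. In both cases the difference is less than $1/2$. Thus (16) gives $r>r_0-1$, that is, $r\ge\lfloor r_0\rfloor$. ∎

### B.6 The Proof of Proposition 10

Let $d'\ge d/2$ be the number of basis vectors absent from $R_1$. Each adaptive draw is uniform on these vectors. A given one is missed by all draws with probability

$$
(1-1/d')^{r_2}\ge e^{-2r_2/d'}\ge d^{-1/2}.
$$

So the number of missed vectors has mean at least $\sqrt d/2$. Its variance is at most its mean, because $1-2/d'\le(1-1/d')^2$ makes the events pairwise negatively correlated. By Chebyshev's inequality, some vector is missed with probability at least $1-2/\sqrt d$.

If the $j$-th basis vector is missed, let $C$ be the $j$-th column of $A$. Then $CC^\dagger AR^\dagger R=0$, while $\|A-CC^\dagger A\|_F^2=\frac{d-1}d\|A\|_F^2$. The ratio (1) is therefore $d/(d-1)$. ∎
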